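\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\p}{{\mathbb{P}}}
\allowdisplaybreaks

\begin{document}

\title{Submit Now or Wait for the Next Sample: A Short Proof of the Optimal Job Submission Policy for a Markov Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that shares a compute unit with other users must often decide whether to send it a job on the strength of an old report. Liyanaarachchi and Ulukus solved this problem for a two-state Markov machine (MM) with Poisson job arrivals, Poisson queries and a buffer of size one. They showed that, among stationary policies, the average revenue is maximized by an explicit \emph{threshold policy} or \emph{switching policy} in the age of the estimate. We give a short, self-contained proof of their theorem, with the same waiting times and constants. We compare each waiting time with the option of waiting for the next sample. By memorylessness, the difference is a discounted affine function of the probability that the MM is free. One inequality then shows that maximizing this difference is optimal at all ages, including age zero, which previously required a separate Karush--Kuhn--Tucker (KKT) analysis. For each fixed holding cost, we also obtain a closed-form test that tells which of the two policies applies.
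\end{abstract}

\section{Introduction}
Compute units are expensive and widely shared, and a scheduler seldom sees their load in real time. A simple abstraction of such a unit is the Markov machine (MM), which alternates at random between being free and being busy \cite{subhankar_MM,Markov_machines,survey}. A resource allocator (RA) that samples the MM only occasionally faces a trade-off. A job sent on outdated information may meet a busy machine, while a job that is held back blocks the jobs behind it.

Liyanaarachchi and Ulukus \cite{LU} resolved this trade-off for a two-state MM with Poisson arrivals, Poisson queries and a unit buffer. The best stationary policy has one of two forms. Under the \emph{threshold policy}, the RA submits at once on a free estimate, and lets a busy estimate reach a certain age before submitting. Under the \emph{switching policy}, the RA submits on a sufficiently recent free estimate, and otherwise waits for a new sample.

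The proof in \cite{LU} writes the value of a waiting time through truncated expectations of the transition probabilities, evaluates them, and maximizes the result for positive ages. A busy estimate of age zero is harder, since the RA may return to it repeatedly and its value becomes a ratio. That case is settled with KKT conditions, implicit differentiation, and a comparison of three candidate maximizers by further inequalities.

In this work, we prove the same theorem from two observations. First, a timer of length $\tau$ differs from waiting for the next sample only if no sample comes within time $\tau$. Hence, the value of every timer follows from the values of the two extreme timers, $0$ and $\infty$, and no truncated expectation has to be evaluated. Second, if the policy that always picks the best timer falls short of the optimum by $\delta$ at a fresh busy estimate, then $\delta\leq q\delta$ for a probability $q<1$. This replaces the whole analysis of age zero. The only calculus left in the optimization is the sign of one derivative.

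\section{Related Work}
Query-based sampling of continuous-time Markov chains (CTMCs) is studied in \cite{nail_QS}. The work in \cite{subhankar_MM} treats sampling and job assignment for an MM in discrete time, and \cite{Markov_machines} divides a sampling budget among several MMs when jobs cannot be held. The survey \cite{survey} reviews this area and restates the result considered here.

Our tools are classical. Trading a ratio objective for a cost per unit time is the method of Dinkelbach \cite{dinkelbach}; see \cite[Ch.~6]{ferguson} for its use in stopping problems. Cutting a stopping problem at the first jump is the standard approach to piecewise-deterministic Markov processes \cite{gugerli,costa_davis}. The inequality $\delta\leq q\delta$ is a scalar instance of the contraction argument of dynamic programming \cite{blackwell}. Thresholds in the posterior probability are familiar from partially observed two-state stopping problems, e.g., \cite{krishnamurthy}. We borrow these ideas, but invoke no theorem from these works.

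The closest work is \cite{LU}, which contains the only earlier proof that we know of. The model, the theorem and its constants are due to its authors. Like them, we use a renewal argument, linearize the ratio, condition on the first sample, and arrive at the two scalar objectives of \cite[Cor.~1]{LU}. Our contribution is the direct derivation of these objectives and the argument that their maximizers are optimal at every age. Appendices~\ref{apen:identity} and~\ref{apen:main} below take the place of the appendices with the same letters in \cite{LU}.

\section{System Model}
The state $X(t)$ of the MM is $0$ (free) or $1$ (busy). Between submissions, it is a CTMC that jumps from $0$ to $1$ at rate $\alpha$ and from $1$ to $0$ at rate $\beta$. Queries and jobs form Poisson processes of rates $\mu$ and $\lambda$, independent of each other and of these jumps. All four rates are positive. A query reveals $X(t)$ at once. The estimate $\hat X(t)$ is the last state known to the RA, and its age $\Delta$ is the time since that state was learned.

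The RA can hold one job, and jobs that find the buffer full are lost. A submission earns $r_s>0$ if the MM is free and costs $c_d\geq0$ if it is busy. Either way, it leaves the system with $X=\hat X=1$, $\Delta=0$ and an empty buffer. We count time from such an instant.

A \emph{stationary policy} $\phi$ is a measurable family of waiting times $\tau_{i,u}\in[0,\infty]$, for $i\in\{0,1\}$ and $u\geq0$. On accepting a job with $(\hat X,\Delta)=(i,u)$, the RA sets a timer of length $\tau_{i,u}$. If the timer expires before the next sample, the job is submitted. If a sample reporting $j$ comes first, the timer is reset to $\tau_{j,0}$, and so on. As in \cite{LU}, all policies are stationary, and the aim is to maximize the average revenue per job,
\begin{align}
R=\e\left[\lim_{t\to\infty}\frac{r_sS(t)-c_dD(t)}{N(t)}\right],\label{eqn:R}
\end{align}
where $S(t)$, $D(t)$ and $N(t)$ count the successful submissions, the failed submissions and the job arrivals up to time $t$.

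\begin{remark}\label{rem:finite}
If $\tau_{0,0}=0$, then a job is held for a finite expected time. Indeed, it leaves no later than the first sample that reports $0$. The time of this sample is the absorption time of a finite CTMC, namely the MM with absorption at rate $\mu$ from state $0$.
\end{remark}

\section{Main Results}
For an accepted job, let $(I,U)$ be the estimate and its age at acceptance, let $T$ be the time for which the job is held, and let $G\in\{r_s,-c_d\}$ be its revenue. We set $G=0$ if $T=\infty$. Let $\theta^*=\sup_\phi R$. Theorem~\ref{thrm:reduction} reduces the problem to a single job.

\begin{theorem}\label{thrm:reduction}
The law of $(I,U)$ is the same under all stationary policies, and
\begin{align}
R=\frac{\e[G]}{1+\lambda\e[T]}.\label{eqn:ratio}
\end{align}
Moreover, $0<\theta^*\leq r_s$, and any stationary policy that maximizes $\e[G-\lambda\theta^*T]$ achieves $R=\theta^*$.
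\end{theorem}

Theorem~\ref{thrm:reduction} is proved in Appendix~\ref{apen:reduction}.

We therefore fix any $\theta>0$ and charge $\lambda\theta$ per unit of holding time. For a job that starts from estimate $i$ and age $u$, define
\begin{align}
V^\phi(i,u)=\e^\phi_{i,u}[G-\lambda\theta T],\qquad V_j=\sup_\phi V^\phi(j,0).\label{eqn:V}
\end{align}
No job earns more than $r_s$, and immediate submission is always allowed. Thus,
\begin{align}
V_0=r_s,\qquad -c_d\leq V_1\leq r_s.\label{eqn:bounds}
\end{align}

Let $\sigma=\alpha+\beta$ and $\pi=\beta/\sigma$. We write the conditional probability that the MM is free as $\pi+x$, and call $x$ the \emph{offset}. Over $t$ time units without a sample or a submission, the offset changes from $x$ to $xe^{-\sigma t}$. In particular, its values at $(0,u)$ and $(1,u)$ are
\begin{align}
x_{0,u}=(1-\pi)e^{-\sigma u},\qquad x_{1,u}=-\pi e^{-\sigma u}.
\end{align}

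Two options are easy to evaluate. Submitting now yields
\begin{align}
g(x)=-c_d+(r_s+c_d)(\pi+x).
\end{align}
The next sample comes after a time $Y\sim Exp(\mu)$, and $\e[e^{-\sigma Y}]=\mu/(\sigma+\mu)$. So waiting for it, and collecting $V_j$ if it reports $j$, yields
\begin{align}
W(x)=-\frac{\lambda\theta}{\mu}+V_1+(r_s-V_1)\Big(\pi+\frac{\mu x}{\sigma+\mu}\Big).\label{eqn:W}
\end{align}
The advantage of submitting over waiting is the affine function
\begin{align}
g(x)-W(x)=A+Bx,\label{eqn:adv}
\end{align}
whose coefficients are
\begin{align}
A=\frac{\lambda\theta}{\mu}-\frac{\alpha(c_d+V_1)}{\sigma},\quad
B=c_d+\frac{\sigma r_s+\mu V_1}{\sigma+\mu}.\label{eqn:AB}
\end{align}
Put $B_0=\alpha B/\sigma$ and $B_1=\beta B/\sigma$. The next lemma shows that \eqref{eqn:adv} determines the value of every other timer.

\begin{lemma}\label{lem:identity}
Let
\begin{align}
f_{i,u}(\tau)=e^{-\mu\tau}\big(A+Bx_{i,u+\tau}\big),\qquad f_{i,u}(\infty)=0.
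\end{align}
For every stationary policy $\phi$, every $i$ and every $u\geq0$,
\begin{align}
V^\phi(i,u)={}&W(x_{i,u})+f_{i,u}(\tau_{i,u})\nonumber\\
&-\sum_{j=0}^1q_j\big(V_j-V^\phi(j,0)\big),\label{eqn:identity}
\end{align}
where $q_j$ is the probability, starting from $(i,u)$, that the next sample comes before the timer $\tau_{i,u}$ expires and reports $j$. Terms with $q_j=0$ are omitted.
\end{lemma}

We can now state the main theorem, which is \cite[Thms.~3 and~4]{LU}. We write $y^+=\max\{y,0\}$.

\begin{theorem}\label{thrm:main}
For $\theta>0$, define the policy $\phi^*$ as follows. If $A>0$, it is the threshold policy
\begin{align}
\tau^*_{0,u}=0,\quad
\tau^*_{1,u}=\Big(\frac1\sigma\ln\frac{(\sigma+\mu)B_1}{\mu A}-u\Big)^+.\label{eqn:threshold}
\end{align}
If $A\leq0$, it is the switching policy
\begin{align}
\tau^*_{0,u}=\begin{cases}0,&u\leq\kappa,\\ \infty,&u>\kappa,\end{cases}
\qquad \tau^*_{1,u}=\infty,\label{eqn:switching}
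\end{align}
where $\kappa=\frac1\sigma\ln\frac{B_0}{|A|}$ is positive, and $\kappa=\infty$ if $A=0$.

Then $\phi^*$ maximizes $V^\phi(i,u)$ over stationary policies, simultaneously for all $i$ and all $u\geq0$. It is the only such policy, except that $\tau_{0,\kappa}=\infty$ is equally good when $A<0$. For $\theta=\theta^*$, it maximizes the average revenue $R$ over stationary policies.
\end{theorem}

Lemma~\ref{lem:identity} and Theorem~\ref{thrm:main} are proved in Appendices~\ref{apen:identity} and~\ref{apen:main}, respectively.

\begin{remark}\label{rem:belief}
The two policies are one rule: submit as soon as the offset is at least $x^*$, where $x^*=-\frac{\mu A}{(\sigma+\mu)B}$ if $A>0$, and $x^*=-\frac AB$ if $A\leq0$. Between samples, the offset drifts toward zero. It therefore reaches a negative $x^*$ from below in finite time, but it needs a new sample to reach a nonnegative one.
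\end{remark}

The proof of Theorem~\ref{thrm:main} uses no formula for $V_1$. The formula in \cite[Thm.~2]{LU} follows from it, which confirms that the constants in \eqref{eqn:AB} are those of \cite{LU}.

\begin{corollary}\label{cor:V1}
Let $q_j(\tau)$ be the probability $q_j$ for a timer $\tau$ set at $(1,0)$. Then $V_1$ is the maximum over $\tau\in[0,\infty]$ of
\begin{align}
v(\tau)=\frac{e^{-\mu\tau}g(x_{1,\tau})-\frac{\lambda\theta}{\mu}(1-e^{-\mu\tau})+r_sq_0(\tau)}{1-q_1(\tau)},\label{eqn:v}
\end{align}
and the maximum is attained at $\tau^*_{1,0}$.
\end{corollary}

The form of the policy can also be found without computing $V_1$.

\begin{corollary}\label{cor:test}
For a given $\theta>0$, the switching case $A\leq0$ holds if and only if
\begin{align}
\lambda\theta\leq\frac{\alpha\beta\mu(r_s+c_d)}{(\alpha+\beta)^2+\alpha\mu}.\label{eqn:test}
\end{align}
\end{corollary}

Both corollaries are proved in Appendix~\ref{apen:cor}.

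\begin{remark}
As in \cite{LU}, $\theta^*$ can be located by bisection, since it is the zero of the strictly decreasing function $J(\theta)=\e[V^{\phi^*}(I,U)]-\theta$. Only this numerical step needs the law of $(I,U)$. To find it, merge the queries and the jobs into one Poisson process with independent labels. Then $U$ is the gap that ends at the first job, while $I$ depends only on the labels, the earlier gaps and the MM. Hence, $U\sim Exp(\lambda+\mu)$ is independent of $I$. With $p_0=\p(I=0)$, computing the mean offset at acceptance in two ways gives $(p_0-\pi)\frac{\lambda+\mu}{\lambda+\mu+\sigma}=-\frac{\pi\lambda}{\lambda+\sigma}$. Thus, $p_0=\frac{\beta\mu}{(\lambda+\mu)(\lambda+\sigma)}$.
\end{remark}

\section{Numerical Results}
We illustrate the two cases on an instance that can be checked by hand. Comparisons with benchmark policies can be found in \cite{LU}. Take $\alpha=\beta=\frac12$, $\mu=1$, $r_s=2$ and $c_d=3$, and fix the holding cost $c=\lambda\theta$. By Corollary~\ref{cor:test}, the switching case is $c\leq\frac56$. With $z=e^{-\tau}$, \eqref{eqn:v} becomes
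\begin{align}
v(\tau)=\frac{2-4c+(4c-6)z-8z^2}{(1+z)^2}.
\end{align}

In the first example, $c=\frac32$ and $v(\tau)=-\frac83-\frac{4(2z-1)^2}{3(1+z)^2}$. Thus, $V_1=-\frac83$, attained at $\tau=\ln2$. Then $A=B_1=\frac43$, and \eqref{eqn:threshold} gives $\tau^*_{1,u}=(\ln2-u)^+$, which agrees with this maximizer at $u=0$. The RA submits once the MM is free with probability at least $\frac14$.

In the second example, $c=\frac12$ and $v(\tau)=-\frac{4z+8z^2}{(1+z)^2}$. Thus, $V_1=0$, attained at $\tau=\infty$. Then $A=-1$, $B_0=2$ and $\kappa=\ln2$. The RA now requires a probability of at least $\frac34$. At that probability, submitting and waiting are both worth $\frac34$.

\section{Conclusion}
We gave a short proof of the theorem of \cite{LU} on optimal stationary job submission to a two-state MM with Poisson arrivals, Poisson queries and a unit buffer. The constants $A$ and $B$ turned out to be the intercept and the slope of the advantage of submitting over waiting for the next sample, and age zero needed no optimization of its own. The comparison relies on memoryless queries. Finding an equally short treatment of other sampling processes is a natural next step.

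\appendices
\section{Proof of Theorem \ref{thrm:reduction}}\label{apen:reduction}
Every submission leaves the system in the same state, so the cycles between submissions are independent and identically distributed. The policy does nothing in a cycle until a job is accepted, so it does not affect the law of $(I,U)$. A cycle earns $G$. It contains one accepted job and on average $\lambda\e[T]$ lost jobs, because $T$ is independent of the arrivals after acceptance. The strong law of large numbers, applied to the numerator and the denominator of \eqref{eqn:R}, gives \eqref{eqn:ratio}. If $\e[T]=\infty$, both sides are zero. This includes the case in which some job is eventually held forever.

The policy that submits only at samples reporting $0$ has $G=r_s$ and, by Remark~\ref{rem:finite}, $\e[T]<\infty$. Hence, $0<\theta^*\leq r_s$. For any policy with $R>0$, \eqref{eqn:ratio} gives
\begin{align}
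\e[G-\lambda\theta^*T]-\theta^*=\Big(1-\frac{\theta^*}{R}\Big)\e[G].
\end{align}
Since $G$ is bounded, the right side tends to zero along policies with $R\to\theta^*$. A maximizer of the left side therefore satisfies $\e[G]\geq\theta^*(1+\lambda\e[T])$, that is, $R\geq\theta^*$.

\section{Proof of Lemma \ref{lem:identity}}\label{apen:identity}
Let $F(x,\tau)$ be the expected payoff, net of the holding cost, when the RA starts at offset $x$ with timer $\tau$, and a sample that comes first and reports $j$ ends the process with the payment $V_j$. By the Markov property, $\phi$ collects $V^\phi(j,0)$ in place of this payment. Therefore,
\begin{align}
V^\phi(i,u)=F(x_{i,u},\tau_{i,u})-\sum_{j=0}^1q_j\big(V_j-V^\phi(j,0)\big).\label{eqn:first}
\end{align}

By definition, $F(x,\infty)=W(x)$. Run a finite timer $\tau$ and the infinite timer on the same sample path. Their payoffs agree unless $Y>\tau$. This event has probability $e^{-\mu\tau}$ and is independent of the MM. On it, both timers have paid the same holding cost by time $\tau$, and the offset is then $xe^{-\sigma\tau}$. From that time on, the finite timer earns $g(xe^{-\sigma\tau})$ on average. The infinite timer earns $W(xe^{-\sigma\tau})$, since $Y$ is memoryless. By \eqref{eqn:adv},
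\begin{align}
F(x,\tau)-W(x)=e^{-\mu\tau}\big(A+Bxe^{-\sigma\tau}\big).
\end{align}
Inserting this in \eqref{eqn:first} gives \eqref{eqn:identity}.

\section{Proof of Theorem \ref{thrm:main}}\label{apen:main}
\textbf{Step 1 ($\tau^*_{i,u}$ maximizes $f_{i,u}$):} By \eqref{eqn:bounds}, we have $B\geq\frac{\sigma(r_s+c_d)}{\sigma+\mu}>0$. For a free estimate and $0<\tau<\infty$, it follows that
\begin{align}
f_{0,u}(\tau)<e^{-\mu\tau}f_{0,u}(0)\leq\max\{f_{0,u}(0),0\}.
\end{align}
So the maximizer is $0$ if $f_{0,u}(0)=A+B_0e^{-\sigma u}$ is positive, and $\infty$ if it is negative, with a tie if it is zero. If $A\geq0$, it is positive for all $u$. If $A<0$, it changes sign at $u=\kappa$. Here $\kappa>0$, because $A+B_0=r_s-W(x_{0,0})\geq\lambda\theta/\mu>0$.

For a busy estimate,
\begin{align}
f_{1,u}'(\tau)=e^{-\mu\tau}\big[(\sigma+\mu)B_1e^{-\sigma(u+\tau)}-\mu A\big].
\end{align}
If $A\leq0$, the bracket is positive and the unique maximizer is $\infty$. If $A>0$, the bracket is strictly decreasing with one real zero. The unique maximizer is the positive part of that zero, as in \eqref{eqn:threshold}.

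\textbf{Step 2 ($\phi^*$ is optimal):} Let
\begin{align}
M(i,u)=W(x_{i,u})+f_{i,u}(\tau^*_{i,u}).
\end{align}
The sum in \eqref{eqn:identity} is nonnegative, so Step~1 gives $V^\phi\leq M$ for every $\phi$. In particular, $V_1\leq M(1,0)$.

Since $\tau^*_{0,0}=0$, we have $V^{\phi^*}(0,0)=V_0$, and the shortfall $\delta=V_1-V^{\phi^*}(1,0)\geq0$ is finite by Remark~\ref{rem:finite}. For $\phi^*$, \eqref{eqn:identity} thus reads
\begin{align}
V^{\phi^*}(i,u)=M(i,u)-q_1\delta.\label{eqn:short}
\end{align}
At $(i,u)=(1,0)$, this yields
\begin{align}
\delta\leq M(1,0)-V^{\phi^*}(1,0)=q_1\delta.
\end{align}
Here $q_1<1$, since even with an infinite timer the next sample reports $0$ with probability $\frac{\beta}{\sigma+\mu}>0$. Hence, $\delta=0$, and \eqref{eqn:short} shows that $\phi^*$ attains the upper bound $M$ at every $(i,u)$.

By \eqref{eqn:identity}, any policy that attains $M(i,u)$ must use a maximizer of $f_{i,u}$, so uniqueness follows from Step~1. Finally, let $\theta=\theta^*$. Averaging over $(I,U)$ shows that $\phi^*$ maximizes $\e[G-\lambda\theta^*T]$, and Theorem~\ref{thrm:reduction} shows that it maximizes $R$.

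\section{Proof of Corollaries \ref{cor:V1} \& \ref{cor:test}}\label{apen:cor}
Take a policy with $\tau_{0,0}=0$ and $\tau_{1,0}=\tau$. Its value $v$ at $(1,0)$ is finite by Remark~\ref{rem:finite}, and conditioning on the first sample gives
\begin{align}
v={}&e^{-\mu\tau}g(x_{1,\tau})-\lambda\theta\,\e[\min\{Y,\tau\}]\nonumber\\
&+q_0(\tau)r_s+q_1(\tau)v.
\end{align}
Thus, $v=v(\tau)$. All these values are at most $V_1$, and $\phi^*$ is a policy of this kind that attains $V_1$. This proves Corollary~\ref{cor:V1}.

Since $q_0(\infty)=1-q_1(\infty)=\frac{\beta}{\sigma+\mu}$, we have $v(\infty)=r_s-\frac{\lambda\theta(\sigma+\mu)}{\beta\mu}$. Let $A_\infty$ be obtained from $A$ by putting $v(\infty)$ in place of $V_1$. Then
\begin{align}
\sigma\beta\mu A_\infty=\lambda\theta(\sigma^2+\alpha\mu)-\alpha\beta\mu(r_s+c_d),
\end{align}
so \eqref{eqn:test} says that $A_\infty\leq0$. As $V_1\geq v(\infty)$, we have $A\leq A_\infty$, and \eqref{eqn:test} implies $A\leq0$. Conversely, if $A\leq0$, then $\tau^*_{1,0}=\infty$. Hence, $V_1=v(\infty)$ and $A_\infty=A\leq0$. This proves Corollary~\ref{cor:test}.

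\end{document}
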